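\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,paralist}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\M}{\mathcal{M}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Go}{\textit{Go}}
\newcommand{\Lp}{\textit{Loop}}

\title{Sharp Bounds on the Exploration Loss of Abstractions in Episodic RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coarse model of a Markov Decision Process (MDP) can speed up Reinforcement
Learning (RL) when its value function is used for Reward Shaping. With episodes
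of finite length, this guidance is biased. Cipollone et al.\ (2023) bounded the
resulting exploration loss by $2|\bar\St|(\epsilon+\gamma\nu)/(1-\gamma)^2$,
where $\bar\St$ is the abstract state space, $\epsilon$ compares the abstract
behaviour of the biased and the optimal policy, and $\nu$ measures the
variation of values along the borders between abstract states.
In this work, we determine how large the loss can really be. We prove that it
is at most the fixed point $\Lambda$ of an explicit scalar map. If each abstract
state has at most $d$ neighbours, then
$\Lambda\le d\epsilon/(1-\gamma)^2+2\gamma\nu/(1-\gamma)$, which removes a
factor $|\bar\St|/(1-\gamma)$ from the term in~$\nu$.
The proof needs only a weaker, one-sided form of similarity. Under that
hypothesis, with episodes of length $H\ge4$, the worst-case loss is exactly
$\Lambda$ whenever $\Lambda\le2\gamma^{H+1}-\gamma^{2H}$. Otherwise, it is
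$2\gamma^H-\gamma^{2H}$ up to a factor~$\gamma^2$.
Finally, we give a bound in which the effective horizon is replaced by the
number of borders that the optimal policy crosses.
\end{abstract}

\section{Introduction}

A Reinforcement Learning (RL) agent that is rewarded only at a goal learns
little until it first gets there. In large domains, this may take a very long
time. A designer, however, can often supply a rough model of the task: in a
building, for instance, a graph that records which rooms are connected.

\citet{cipollone2023} turn such an \emph{abstraction} into an exploration
strategy. They solve the abstract Markov Decision Process (MDP) and use its
value function as a potential for Reward Shaping (RS) in the \emph{ground} MDP.
Potentials are not reset at a timeout, so the shaped problem can have a
different optimal policy from the original one. The value lost by that policy is
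the \emph{exploration loss}~$L$. Their main theorem states that, in goal MDPs,
\begin{equation}
  L\le\frac{2|\bar\St|\,(\epsilon+\gamma\nu)}{(1-\gamma)^2}.
  \label{eq:old}
\end{equation}
Here $\epsilon$ bounds the difference between the probabilities with which the
two policies enter a given room at a given time, and $2\nu$ bounds the variation
of the optimal value along a doorway. All values in a goal MDP lie in $[0,1]$,
so \eqref{eq:old} is informative only for very small $\epsilon$ and~$\nu$.
It also comes without a lower bound, which leaves open which of its factors are
real.

In this paper, we answer that question. The main idea is to match the exits of
the two policies by time and by destination room, even when they pass through
different ground states. Matched probability passes its loss on to the next
room and adds at most $2\nu$ to it. Unmatched probability is charged once, and
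only a limited amount of it can leave at each time step. Optimizing this
trade-off gives a one-dimensional equation. We then show that its solution is
the loss of an actual optimal policy of a shaped problem.

Our contributions are:
\begin{inparaenum}[(i)]
\item an upper bound on the exploration loss that improves both terms of
\eqref{eq:old}, holds under a weaker hypothesis, and does not depend on the
number of abstract states (Theorem~\ref{th:upper});
\item a bound that counts the border crossings of the optimal policy instead of
time steps (Theorem~\ref{th:crossings});
\item a family of MDPs and abstractions that attains the first bound, exactly up
to a threshold set by the episode length, and within a factor $\gamma^2$ beyond
it (Theorem~\ref{th:lower}).
\end{inparaenum}

\section{Preliminaries}

\paragraph{Notation}
We write $x_+=\max\{x,0\}$, and $\I$ for the indicator function. Given a map
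$\phi:\St\to\bar\St$, we identify each $i\in\bar\St$ with the \emph{block}
$\phi^{-1}(i)$.

\paragraph{Markov Decision Processes (MDPs)}
We consider MDPs $\M=\langle\St,\Ac,T,R,\gamma\rangle$ with countably many
states, finitely many actions and $0<\gamma<1$. Unless we say otherwise, a
policy is a map $\rho:\St\to\Ac$. Its value is $V^\rho$. We fix an optimal
policy $\rho^*$, with value $V^*$, and define the \emph{loss} of $\rho$ as
\[
  L(\rho)=\sup_{s\in\St}\,\bigl(V^*(s)-V^\rho(s)\bigr).
\]
In a \emph{goal MDP} with goal set $\G\subseteq\St$, transitions from
$\St\setminus\G$ into $\G$ have reward~1, all others have reward~0, and $V^*=0$
on~$\G$. Hence, if $\tau$ is the hitting time of~$\G$, then
$V^\rho(s)=\E_\rho[\gamma^{\tau-1}\mid s_0=s]\in[0,1]$ for $s\notin\G$.

\paragraph{Reward Shaping (RS)}
Shaping with a potential $\Phi:\St\to\mathbb{R}$ adds $\gamma\Phi(s')-\Phi(s)$
to the reward of each transition from $s$ to $s'$ \citep{ng1999}. Along an
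episode $s_0,\dots,s_n$, these terms change the return by
$\gamma^n\Phi(s_n)-\Phi(s_0)$ \citep{grzes2017}.

\paragraph{$\phi$-Relative Options}
Running a policy $\rho$ until it leaves the current block is an option
\citep{sutton1999}, called $\phi$-relative by \citet{abel2020}. For
$j\ne\phi(s)$ and $k\ge0$, we describe its outcome by
\[
  p_\rho(j,k\mid s)
  =\Pr\nolimits_\rho\bigl(s_1,\dots,s_k\in\phi(s),\ s_{k+1}\in j\mid s_0=s\bigr),
  \qquad
  P_\rho(j\mid s)=\sum_{k\ge0}\gamma^k\,p_\rho(j,k\mid s).
\]
Note that $\sum_{j,k}p_\rho(j,k\mid s)\le1$.

\section{Framework}

We work in the setting of \citet{cipollone2023}. An abstraction of $\M$ is a
pair $\langle\bar\M,\phi\rangle$, where $\bar\M$ is a finite MDP over $\bar\St$
and $\phi:\St\to\bar\St$. Their method allows a whole hierarchy of models. Each
level receives its potential only from the next one, so our results apply to
each consecutive pair.

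\begin{assumption}
\label{as:goal}
Both $\M$ and $\bar\M$ are goal MDPs, and their goal sets satisfy
$\G=\phi^{-1}(\bar\G)$.
\end{assumption}

This combines the two assumptions under which \eqref{eq:old} was proved, and it
is in force throughout. It does not relate the transitions of $\bar\M$ to those
of~$\M$.

For distinct blocks $i$ and $j$, the \emph{frontier} $E_{ij}$ is the set of
$s'\in j$ such that $T(s,a,s')>0$ for some $s\in i$ and $a\in\Ac$. When it is
nonempty, $j$ is a \emph{neighbour} of~$i$. We let $d\le|\bar\St|-1$ be the
largest number of neighbours of a block. At a state $s$, sums over $j$ range
over the neighbours of~$\phi(s)$.

\section{Shaped Returns in Episodic RL}
\label{sec:episodes}

The abstraction supplies the potential $\Phi(s)=\bar V^*(\phi(s))$. By
Assumption~\ref{as:goal}, $\Phi$ takes values in $[0,1]$ and vanishes on~$\G$.
With an infinite horizon, shaping preserves optimal policies and there is no
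loss to study. We therefore make the timeout explicit. As in the experiments of
\citet{cipollone2023}, an episode ends at a goal or after $H$ steps, and the
last potential is kept. The expected shaped return from $s\notin\G$ is then
$U_H^\rho(s)-\Phi(s)$, where
\begin{equation}
  U_H^\rho(s)=\E_\rho\bigl[\gamma^{\tau-1}\,\I(\tau\le H)
     +\gamma^H\Phi(s_H)\,\I(\tau>H)\mid s_0=s\bigr].
  \label{eq:shaped}
\end{equation}

\begin{definition}
\label{def:biased}
A policy $\rho^{b*}$ is a \emph{biased optimum} if
$U_H^{\rho^{b*}}(s)\ge U_H^\rho(s)$ for all policies $\rho$ and all
$s\notin\G$. The \emph{exploration loss} is $L(\rho^{b*})$.
\end{definition}

Under a timeout, a single stationary policy need not be best from every state.
One may then prefer to optimize from a given initial state, or to allow
decisions that depend on time. Our results are stated so as to accommodate
these choices. The bounds in terms of similarity hold for \emph{every}
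stationary policy, however it was selected. The lower bound has a version in
which the biased optimum is also optimal among history-dependent policies.

\section{Abstraction Quality}
\label{sec:quality}

We first recall the two parameters that appear in~\eqref{eq:old}.

\begin{definition}[\citealp{cipollone2023}]
\label{def:params}
The \emph{abstract value approximation} is the least $\nu\ge0$ such that, on
each frontier, $V^*$ is within $\nu$ of a constant. The \emph{abstract
similarity} of $\rho^*$ and $\rho$ is
$\sup_{s,j,k}|p_{\rho^*}(j,k\mid s)-p_\rho(j,k\mid s)|$.
\end{definition}

Thus, two states of one frontier differ in optimal value by at most $2\nu$.
We replace abstract similarity with a quantity that counts only the exits of
$\rho^*$ that $\rho$ fails to reproduce.

\begin{definition}
\label{def:deficit}
The \emph{exit deficit} of a policy $\rho$ is
\[
  \sup_{s\notin\G,\ k\ge0}\ \sum_j
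  \bigl(p_{\rho^*}(j,k\mid s)-p_\rho(j,k\mid s)\bigr)_+ .
\]
\end{definition}

Abstract similarity $\epsilon$ implies an exit deficit of at most $d\epsilon$.

\paragraph{Loss of a single option}
Our starting point separates the exits that are shared by the two policies from
those that are not. Proofs are collected in Appendix~\ref{app:proofs}.

\begin{lemma}
\label{lem:option}
Let the abstract value approximation be at most $\nu$. Let $\rho$ be a policy,
$\ell=V^*-V^\rho$, $s\notin\G$ and $i=\phi(s)$. For any numbers
$0\le c_j\le\min\{P_{\rho^*}(j\mid s),P_\rho(j\mid s)\}$,
\begin{equation}
  \ell(s)\le\sum_j\bigl(P_{\rho^*}(j\mid s)-c_j\bigr)
   +\gamma\sum_{j\notin\bar\G}c_j\,
     \min\Bigl\{1,\ 2\nu+\sup_{E_{ij}}\ell\Bigr\}.
  \label{eq:option}
\end{equation}
\end{lemma}

Suppose that a unit of shared probability costs $z$. A unit that is not shared,
and that leaves after $k$ steps, costs at most $\gamma^k$. With exit deficit
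$\beta$, the worst case therefore puts mass $\beta$ on $k=0,1,2,\dots$, until
either $\gamma^k$ falls below $z$ or no probability is left. This motivates the
next definition.

\begin{definition}
\label{def:lambda}
For $\beta,\nu\ge0$, let $w_k=\min\{\beta,(1-k\beta)_+\}$ and
\[
  \Psi_\beta(z)=z+\sum_{k\ge0}w_k\,(\gamma^k-z)_+ .
\]
We denote by $\Lambda(\beta,\nu)$ the solution $\Lambda\in[0,1]$ of
\begin{equation}
  \Lambda=\Psi_\beta\bigl(\gamma\min\{1,\Lambda+2\nu\}\bigr).
  \label{eq:lambda}
\end{equation}
\end{definition}

\begin{proposition}
\label{prop:lambda}
Equation~\eqref{eq:lambda} has a unique solution, which is continuous in
$(\beta,\nu)$. It satisfies $\Lambda(t\beta,\nu)\ge t\Lambda(\beta,\nu)$ for
$t\in[0,1]$, and
\[
  \Lambda(\beta,\nu)\le B:=\frac{\beta}{(1-\gamma)^2}+\frac{2\gamma\nu}{1-\gamma}.
\]
If $B\le\gamma$, then also $\Lambda(\beta,\nu)\ge B\,(1-2\sqrt B)$.
\end{proposition}

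\paragraph{Worst-case exploration loss}
We can now state the main upper bound.

\begin{theorem}
\label{th:upper}
Let the abstract value approximation be at most $\nu$.
\begin{compactenum}[(a)]
\item Every policy $\rho$ with exit deficit at most $\beta$ satisfies
$L(\rho)\le\Lambda(\beta,\nu)$.
\item If a possibly history-dependent policy $\rho$ satisfies
$U_H^\rho(s)\ge U_H^{\rho^*}(s)$ at some $s\notin\G$, then
$V^*(s)-V^\rho(s)\le2\gamma^H-\gamma^{2H}$.
\end{compactenum}
In particular, if $\rho^*$ and a biased optimum $\rho^{b*}$ have abstract
similarity at most $\epsilon$, then
\begin{equation}
  L(\rho^{b*})\le\min\bigl\{\Lambda(d\epsilon,\nu),\ 2\gamma^H-\gamma^{2H}\bigr\}
  \le\frac{d\,\epsilon}{(1-\gamma)^2}+\frac{2\gamma\nu}{1-\gamma}.
  \label{eq:new}
\end{equation}
\end{theorem}

Even the last expression improves on \eqref{eq:old}, by a factor
$2|\bar\St|/d$ in the first term and $|\bar\St|/(1-\gamma)$ in the second.
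The middle expression is always smaller than~1. Adding rooms to a map does not
weaken the guarantee, as long as each room has few neighbours.

\paragraph{Counting crossings}
The remaining powers of $1/(1-\gamma)$ have two sources: options may last long,
and the agent may cross many frontiers. Both can be measured on the optimal
policy alone. Let $N$ be the unique bounded function on $\St\setminus\G$ with
\begin{equation}
  N(s)=\gamma\sum_{j\notin\bar\G}P_{\rho^*}(j\mid s)
   \Bigl(1+\sup_{E_{\phi(s)j}}N\Bigr).
  \label{eq:N}
\end{equation}
The right-hand side is a $\gamma$-contraction, and $0\le N\le\gamma/(1-\gamma)$.
In words, $N$ is the expected discounted number of entries of $\rho^*$ into
non-goal blocks, when an adversary may move the agent along each frontier that
it reaches.

\begin{theorem}
\label{th:crossings}
Let the abstract value approximation be at most $\nu$, let $\rho$ be a policy,
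and let
$\eta=\sup_{s\notin\G}\sum_j(P_{\rho^*}(j\mid s)-P_\rho(j\mid s))_+$.
Then, for all $s\notin\G$,
\begin{equation}
  V^*(s)-V^\rho(s)\le\eta+N(s)\,(\eta+2\nu).
  \label{eq:crossings}
\end{equation}
Further, draw an arc between distinct non-goal blocks whenever $\rho^*$ can step
from the first to the second. Suppose that no walk in this graph has more than
$J$ arcs, that $p_{\rho^*}(j,k\mid s)=0$ for all $k\ge k_0$, and that $\rho$ has
exit deficit at most~$\beta$. Then, whatever the discount factor,
\[
  L(\rho)\le(J+1)\,k_0\,\beta+2J\nu .
\]
\end{theorem}

The parameter $\eta$ tolerates small differences in timing. Delaying every exit
by one step can make the abstract similarity equal to~1, while it leaves
$\eta\le1-\gamma$.

\section{Validation}
\label{sec:validation}

We test Theorem~\ref{th:upper} against environments whose loss can be computed
exactly. Exhibiting a bad policy would not be enough: that policy must also
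maximize the shaped return, for a potential produced by an abstract MDP.

\paragraph{Environments}
The ground MDP has two symmetric rooms, each with one decision state. There, the
agent chooses between \Go, which heads for the goal, and \Lp, which moves to the
decision state of the other room. Both actions enter the other room with the
same probability, so at the abstract level they differ only in a thin stream of
exits to the goal. The abstract MDP is optimistic about the two rooms and
mistakes a corridor leading to the goal for a dead end. Consequently, the shaped
return favours looping forever. Appendix~\ref{app:lower} gives the full
construction.

\begin{theorem}
\label{th:lower}
Let $0<\gamma<1$, let $H\ge4$ and $m\ge1$ be integers, and let $\beta,\nu\ge0$
be not both zero. There are a finite goal MDP with two actions and an
abstraction with $m+3$ states, satisfying Assumption~\ref{as:goal} and with
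abstract value approximation at most $\nu$, for which the following holds.
A biased optimum exists, and every biased optimum $\rho^{b*}$ has exit deficit
at most $\beta$, abstract similarity to $\rho^*$ at most $\beta/m$, and
\begin{equation}
  L(\rho^{b*})=\min\bigl\{\Lambda(\beta,\nu),\ 2\gamma^{H+1}-\gamma^{2H}\bigr\}.
  \label{eq:lower}
\end{equation}
With $m+4$ abstract states, and the right-hand side multiplied by $\gamma$, one
can also require that there is a single goal state and that $\rho^{b*}$
maximizes the shaped return among all history-dependent randomized policies.
\end{theorem}

\paragraph{Tightness results}
Fix $\gamma$ and $H\ge4$. Let $L^*$ be the supremum of the exploration loss over
all instances with exit deficit at most $\beta$ and abstract value approximation
at most $\nu$. Theorems~\ref{th:upper} and~\ref{th:lower} give
\begin{equation}
  \min\{\Lambda(\beta,\nu),\,2\gamma^{H+1}-\gamma^{2H}\}\ \le\ L^*\ \le\
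  \min\{\Lambda(\beta,\nu),\,2\gamma^{H}-\gamma^{2H}\}.
  \label{eq:sandwich}
\end{equation}
So $L^*=\Lambda(\beta,\nu)$ whenever
$\Lambda(\beta,\nu)\le2\gamma^{H+1}-\gamma^{2H}$, and four abstract states
suffice to attain it. In all cases, the ratio of the two sides is at least
$\gamma^2$, because $2\gamma\ge\gamma^H(1+\gamma)$. By
Proposition~\ref{prop:lambda}, neither coefficient of the linear bound $B$ can
be lowered, for any $\gamma$.

The same theorems apply to the original parameters of \eqref{eq:old}. Given
$n\ge4$ abstract states and abstract similarity at most $\epsilon$, the upper
bound holds with $\beta=(n-1)\epsilon$ and the lower bound with
$\beta=(n-3)\epsilon$. By Proposition~\ref{prop:lambda}, their ratio is at least
$\min\{\gamma^2,(n-3)/(n-1)\}$. In particular, the order
$|\bar\St|\,\epsilon/(1-\gamma)^2$ in \eqref{eq:old} is necessary when a block
can border on most of the others.

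\subsection{Comparison on the 8-Rooms Domain}

The 8-rooms domain of \citet{cipollone2023} has $\gamma=0.98$, $H=70$,
$|\bar\St|=8$ and $d=3$. For these parameters, the bounds read as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Previous bound \eqref{eq:old} & $40000\,\epsilon+39200\,\nu$\\
Linear bound in \eqref{eq:new} & $7500\,\epsilon+98\,\nu$\\
Upper limit $2\gamma^H-\gamma^{2H}$ & $\approx0.427$\\
Threshold $2\gamma^{H+1}-\gamma^{2H}$ & $\approx0.417$\\
\hline
\end{tabular}
\end{center}
With $\epsilon=0$ and $\nu=10^{-3}$, for example, the guarantee moves from
$39.2$ to $0.098$, and Theorem~\ref{th:lower} gives an MDP whose exploration
loss is exactly $0.098$.

\subsection{Robustness to the Definition of Frontiers}

We take frontiers between \emph{distinct} blocks. This agrees with the
discussion, the example and the proofs of \citet{cipollone2023}. Their displayed
definition of $\nu$, however, does not explicitly exclude $i=j$. Including that
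case constrains values inside the blocks too. Our upper bounds remain valid
under this stronger hypothesis. Theorem~\ref{th:lower} does not apply to it, and
in fact a further factor $1/(1-\gamma)$ can be saved.

\begin{proposition}
\label{prop:diagonal}
Suppose that $V^*$ is within $\nu$ of a constant on every set $E_{ij}$,
including those with $i=j$. If $\rho^*$ and $\rho$ have abstract similarity at
most $\epsilon$, then $L(\rho)\le(d\epsilon+2\gamma\nu)/(1-\gamma)$.
\end{proposition}

\section{Related Work}

The exploration loss, its two parameters and the bound \eqref{eq:old} are due to
\citet{cipollone2023}, who build on the $\phi$-relative options of
\citet{abel2020}. A journal article \citep{cipollone2025a} extends their method
with reward heuristics. We did not have access to its full text, and our
comparison is with the conference statement.
Realizable Abstractions \citep{cipollone2025b} relate abstract transitions to
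discounted block occupancies through one-sided inequalities, and
\citet{jothimurugan2021} propagate best and worst values over subgoal regions.
Our deficits and equation~\eqref{eq:N} use the same two ideas. Those works
analyse policies composed from an abstract plan, whereas we study the optimum of
a shaped problem.

The closest tight result is the simulation lemma of \citet{lobel2024}, which
also sharpens a bound of \citet{abel2020}. The idea of tracking the overlap of
two distributions is theirs, and they trace it to earlier work. Their bound for
options compares ground exit states and depends on the size of the ground state
space. Here, the ground exits of the two policies may be disjoint, as they are
in Theorem~\ref{th:lower}. We also optimize over exit times, and we require the
extremal policy to maximize the shaped return.

Concerning RS, \citet{grzes2017} analysed the bias caused by terminal
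potentials. \citet{canonaco2024} show that policy orderings survive a timeout if
the potential is large enough at the goal, or if $H$ is large compared with the
value gaps. In our setting the potential is zero at the goal and no gap is
assumed. Other analyses bound the loss in terms of the accuracy of a heuristic
value at ground states \citep{singh1994,cheng2021,hansson2026}, which we do not
assume. The form of the term $2\gamma\nu/(1-\gamma)$, and the device of an agent
that postpones the right action forever, are familiar from the study of greedy
policies \citep{singh1994,bertsekas1996}.

\section{Conclusion}

We have characterized the worst-case exploration loss of shaping with an
abstract value function. In terms of the exit deficit, it equals the solution of
a scalar equation until it approaches the limit imposed by the episode length.
Two small gaps remain: a factor $\gamma^2$ at that limit, and a factor
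$(n-3)/(n-1)$ when the hypothesis is expressed through abstract similarity and
the number $n$ of abstract states. Our extremal examples use an inaccurate
abstract model, as the hypotheses permit. It is natural to ask how much smaller
the loss is when the abstract transitions are also required to be faithful.

\appendix
\section{Proofs of formal statements}
\label{app:proofs}

\subsection{Lemma~\ref{lem:option} -- loss of a single option}

\begin{proof}
For each neighbour $j$ of $i$, let
\[
  u_j^+=\I(j\in\bar\G)+\gamma\sup_{E_{ij}}V^*,\qquad
  u_j^-=\I(j\in\bar\G)+\gamma\inf_{E_{ij}}V^\rho .
\]
Values lie in $[0,1]$ and vanish on $\G$. Hence $0\le u_j^-\le u_j^+\le1$, and
$u_j^-=u_j^+$ for $j\in\bar\G$. Block $i$ contains no goal, so no reward is
collected before the transition that leaves it. Conditioning on that transition,
as in Lemmas~1 and~2 of \citet{cipollone2023}, we get
\[
  V^*(s)\le\sum_jP_{\rho^*}(j\mid s)\,u_j^+,\qquad
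  V^\rho(s)\ge\sum_jP_\rho(j\mid s)\,u_j^-\ge\sum_jc_j\,u_j^- .
\]
Subtracting,
\[
  \ell(s)\le\sum_j\bigl(P_{\rho^*}(j\mid s)-c_j\bigr)u_j^+
   +\sum_{j\notin\bar\G}c_j\,(u_j^+-u_j^-).
\]
In the first sum we use $u_j^+\le1$. For the second, take $s',s''\in E_{ij}$.
The difference $V^*(s')-V^\rho(s'')=V^*(s')-V^*(s'')+\ell(s'')$ is at most~1,
and also at most $2\nu+\sup_{E_{ij}}\ell$. This gives \eqref{eq:option}.
\end{proof}

\subsection{Proposition~\ref{prop:lambda} -- the fixed point}

Let $F(t)=\Psi_\beta(\gamma\min\{1,t+2\nu\})$. The weights $w_k$ are
nonincreasing in $k$, and
\begin{equation}
  \sum_{k=0}^nw_k=\min\{1,(n+1)\beta\}.
  \label{eq:partial}
\end{equation}
Since $\Psi_\beta(z)=(1-\sum_kw_k)z+\sum_kw_k\max\{\gamma^k,z\}$, the function
$\Psi_\beta$ is nondecreasing, is 1-Lipschitz and maps $[0,1]$ into itself. So
$F$ is a nondecreasing $\gamma$-contraction of $[0,1]$, and it has a unique
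fixed point $\Lambda$. By iterating $F$, we also see that
\begin{equation}
  t\le F(t)\quad\Longrightarrow\quad t\le\Lambda .
  \label{eq:compare}
\end{equation}
The following facts are used both here and in the lower bound.

\begin{lemma}
\label{lem:budget}
Let $\beta+\nu>0$ and $z=\gamma\min\{1,\Lambda+2\nu\}$. Then
$0<\gamma\Lambda\le z\le\Lambda$. Let $K$ be the largest integer with
$\gamma^K\ge z$, and let $\delta=\sum_{k=0}^Kw_k$ and $c=1-\delta$. Then
\begin{equation}
  \Lambda=\sum_{k=0}^Kw_k\gamma^k+cz,\qquad
  \sum_{k=0}^Kk\,w_k\le1,\qquad \delta K\le2 .
  \label{eq:budget}
\end{equation}
\end{lemma}
\begin{proof}
We have $\Lambda>0$ because $F(0)>0$. Also, $z\ge\gamma\Lambda$ because
$\Lambda\le1$, and $z\le\Psi_\beta(z)=\Lambda$. The identity in
\eqref{eq:budget} restates $\Lambda=\Psi_\beta(z)$. For $k\le K$, Bernoulli's
inequality gives
$\gamma^k\ge z\gamma^{-(K-k)}\ge z+z(K-k)(\gamma^{-1}-1)$. Therefore,
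\[
  z(\gamma^{-1}-1)\sum_{k=0}^K(K-k)\,w_k
  \le\sum_{k=0}^Kw_k(\gamma^k-z)=\Lambda-z\le z(\gamma^{-1}-1),
\]
so that $\sum_{k=0}^K(K-k)w_k\le1$. As the weights are nonincreasing,
\[
  \sum_{k=0}^K(K-2k)\,w_k=\frac12\sum_{k=0}^K(K-2k)(w_k-w_{K-k})\ge0 .
\]
Thus $\sum_{k=0}^Kkw_k\le\sum_{k=0}^K(K-k)w_k\le1$. These two sums add up to
$\delta K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lambda}]
Uniqueness was shown above. Each $w_k$ is $(k+1)$-Lipschitz in $\beta$, and
$(\gamma^k-z)_+\le\gamma^k$. Hence $F(t)$ is Lipschitz in $(\beta,\nu)$,
uniformly in~$t$, and so is the fixed point of this $\gamma$-contraction.

The remaining claims are trivial if $\beta=\nu=0$, where $\Lambda=0$. Otherwise,
we use the notation of Lemma~\ref{lem:budget}. For $t\in[0,1]$, the $k$-th
weight associated with $t\beta$ is at least $tw_k$, and
$\gamma\min\{1,t\Lambda+2\nu\}\ge tz$. So
\[
  \Psi_{t\beta}\bigl(\gamma\min\{1,t\Lambda+2\nu\}\bigr)\ge\Psi_{t\beta}(tz)
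  \ge tz+t\sum_kw_k(\gamma^k-z)_+=t\Lambda ,
\]
and \eqref{eq:compare} yields $\Lambda(t\beta,\nu)\ge t\Lambda$.
Next, $\Lambda=\Psi_\beta(z)\le\gamma(\Lambda+2\nu)+\beta/(1-\gamma)$, which
rearranges to $\Lambda\le B$.

Finally, let $B\le\gamma$. We may assume $B\le1/4$, since the claimed bound is
negative otherwise. As $\Lambda+2\nu\le B+B(1-\gamma)/\gamma\le1$, we have
$z=\gamma(\Lambda+2\nu)\le B$. Moreover, $(K+1)\beta\le1$. For $K\le3$, this
follows from $\beta\le B\le1/4$. For $K\ge4$, it follows from $\delta\le1/2$ and
\eqref{eq:partial}. Hence $w_k=\beta$ for all $k\le K$, and
\[
  (1-\gamma)\Lambda=2\gamma\nu+\beta\sum_{k\ge0}(\gamma^k-z)_+
  \ge2\gamma\nu+\beta\sum_{k\ge0}\bigl(\gamma^k-\sqrt{z\gamma^k}\bigr)
  \ge2\gamma\nu+\beta\,\frac{1-2\sqrt B}{1-\gamma}.
\]
Here we used $\min\{\gamma^k,z\}\le\sqrt{z\gamma^k}$ and
$1-\sqrt\gamma\ge(1-\gamma)/2$. It follows that $\Lambda\ge B(1-2\sqrt B)$.
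\end{proof}

\subsection{Theorem~\ref{th:upper} -- exploration loss}

\begin{proof}
(a) Let $z=\gamma\min\{1,L(\rho)+2\nu\}$. Fix $s\notin\G$, and set
\begin{equation}
  e_k=\sum_j\bigl(p_{\rho^*}(j,k\mid s)-p_\rho(j,k\mid s)\bigr)_+,\qquad
  c_j=\sum_k\gamma^k\min\{p_{\rho^*}(j,k\mid s),\,p_\rho(j,k\mid s)\}.
  \label{eq:ek}
\end{equation}
The identity $\min\{a,b\}=a-(a-b)_+$ gives
\[
  \sum_j\bigl(P_{\rho^*}(j\mid s)-c_j\bigr)=\sum_k\gamma^ke_k,\qquad
  0\le\sum_jc_j\le1-\sum_ke_k .
\]
By Lemma~\ref{lem:option},
\[
  V^*(s)-V^\rho(s)\le\sum_k\gamma^ke_k+\Bigl(1-\sum_ke_k\Bigr)z
  \le z+\sum_ke_kf_k,\qquad\text{where } f_k=(\gamma^k-z)_+ .
\]
We know that $e_k\le\beta$ and $\sum_ke_k\le1$. By \eqref{eq:partial}, each
partial sum of $(e_k)$ is at most the corresponding partial sum of $(w_k)$.
Since $f_k$ is nonincreasing and tends to zero,
\[
  \sum_ke_kf_k=\sum_{n\ge0}(f_n-f_{n+1})\sum_{k\le n}e_k
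  \le\sum_{n\ge0}(f_n-f_{n+1})\sum_{k\le n}w_k=\sum_kw_kf_k .
\]
There is no loss at goal states, so taking the supremum over $s$ yields
$L(\rho)\le F(L(\rho))$. The claim follows from \eqref{eq:compare}.

(b) Let $\xi=\gamma^H$, and omit the initial state $s$ from the notation. For
any policy $\pi$, let $q_\pi=\E_\pi[\gamma^{\tau-1}\I(\tau\le H)]$. Then
$\Pr_\pi(\tau>H)\le1-q_\pi$. On the event $\tau>H$, both $\gamma^{\tau-1}$ and
$\gamma^H\Phi(s_H)$ lie in $[0,\xi]$. Hence both $1-V^\pi$ and $1-U_H^\pi$ lie
between $(1-\xi)(1-q_\pi)$ and $1-q_\pi$, and each is at least $1-\xi$ times the
other. Consequently,
\[
  1-V^*\ge(1-\xi)(1-U_H^{\rho^*})\ge(1-\xi)(1-U_H^\rho)\ge(1-\xi)^2(1-V^\rho).
\]
This implies $V^*-V^\rho\le(2\xi-\xi^2)(1-V^\rho)\le2\xi-\xi^2$.

For \eqref{eq:new}, apply (a) with $\beta=d\epsilon$, (b) at every
$s\notin\G$, and Proposition~\ref{prop:lambda}.
\end{proof}

\subsection{Theorem~\ref{th:crossings} -- counting crossings}

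\begin{proof}
Let $\ell=V^*-V^\rho$ and
$\Delta=\sup_{s\notin\G}\bigl(\ell(s)-\eta-N(s)(\eta+2\nu)\bigr)_+\le1$.
We apply Lemma~\ref{lem:option} with
$c_j=\min\{P_{\rho^*}(j\mid s),P_\rho(j\mid s)\}$ and $i=\phi(s)$:
\begin{align*}
  \ell(s)
  &\le\eta+\gamma\sum_{j\notin\bar\G}P_{\rho^*}(j\mid s)
     \Bigl(2\nu+\sup_{E_{ij}}\ell\Bigr)\\
  &\le\eta+\gamma\sum_{j\notin\bar\G}P_{\rho^*}(j\mid s)
     \Bigl((\eta+2\nu)\bigl(1+\sup_{E_{ij}}N\bigr)+\Delta\Bigr)
  \le\eta+N(s)(\eta+2\nu)+\gamma\Delta .
\end{align*}
Thus $\Delta\le\gamma\Delta$, so $\Delta=0$, which proves \eqref{eq:crossings}.

For the second claim, equation~\eqref{eq:N} shows that $N(s)$ is at most the
length of the longest walk from $\phi(s)$, by induction on that length. Hence
$N\le J$. With $e_k$ as in \eqref{eq:ek}, we have $e_k\le\beta$ for all $k$ and
$e_k=0$ for $k\ge k_0$. Therefore
$\sum_j(P_{\rho^*}(j\mid s)-P_\rho(j\mid s))_+\le\sum_k\gamma^ke_k\le k_0\beta$,
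that is, $\eta\le k_0\beta$.
\end{proof}

\subsection{Theorem~\ref{th:lower} -- matching environments}
\label{app:lower}

\begin{proof}
Let $\xi=\gamma^H$, so that the threshold in \eqref{eq:lower} is
$\xi(2\gamma-\xi)>0$. If $\Lambda(\beta,\nu)$ exceeds it, we replace
$(\beta,\nu)$ by $(t\beta,t\nu)$, with $t\in(0,1)$ chosen so that $\Lambda$
equals the threshold. This is possible because $\Lambda$ is continuous and
$\Lambda(0,0)=0$, and it only strengthens the requirements. From now on,
\begin{equation}
  0<\Lambda\le\xi(2\gamma-\xi)=\gamma^2-(\gamma-\xi)^2<\gamma .
  \label{eq:range}
\end{equation}
Take $z,K,\delta,c$ from Lemma~\ref{lem:budget}. Sums over $k$ run from $0$
to~$K$. Define two probabilities
\[
  \theta=\frac{(z-\xi)_+}{\gamma-\xi},\qquad\sigma=\min\{1,z/\xi\}.
\]
In both cases $z\le\xi$ and $z>\xi$, they satisfy
\begin{equation}
  \gamma\theta+(1-\theta)\,\xi\sigma=z .
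  \label{eq:gate}
\end{equation}

\paragraph{Ground MDP}
There are $m+3$ blocks: the rooms
$A_i=\{y_i,x_i,\bot_i,u_{i,1},\dots,u_{i,K}\}$ for $i=0,1$, the corridor
$C=\{v_1,\dots,v_{H-1},\bot_C\}$, and the singleton goals $g_1,\dots,g_m$.
Goals and states $\bot$ are absorbing. ``A goal'' always means a uniformly
random one, and a move to $u_{i,0}$ stands for a move to a goal. The two actions
differ only at $y_0$ and $y_1$. The transitions are:
\begin{itemize}
\item from $y_i$ under \Go, to $u_{i,k}$ with probability $w_k$, for
$0\le k\le K$, and to $x_{1-i}$ with probability $c$;
\item from $y_i$ under \Lp, to $y_{1-i}$ with probability $c$, and to $\bot_i$
with probability $\delta$;
\item from $u_{i,k}$ to $u_{i,k-1}$, and from $v_t$ to $v_{t+1}$ for $t<H-1$;
\item from $x_i$, to a goal with probability $\theta$, and otherwise to $v_1$;
\item from $v_{H-1}$, to a goal with probability $\sigma$, and otherwise to
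$\bot_C$.
\end{itemize}

\paragraph{Abstract MDP}
There is one abstract action. It leads from $A_0$ and $A_1$ to $g_1$, and leaves
all other abstract states fixed. With goal set $\{g_1,\dots,g_m\}$,
Assumption~\ref{as:goal} holds. The potential is $\Phi=1$ on $A_0\cup A_1$, and
$\Phi=0$ elsewhere.

\paragraph{Values and parameters}
By \eqref{eq:gate}, $V^*(x_i)=\theta+(1-\theta)\gamma^{H-1}\sigma=z/\gamma$.
No decision follows \Go, and its value is $\sum_kw_k\gamma^k+cz=\Lambda>0$.
Action \Lp\ can only postpone or forfeit this value. So $\rho^*$ chooses \Go\ at
both decision states, and $V^*(y_i)=\Lambda$. Let $\rho$ choose \Lp\ at both.
Then $V^\rho(y_i)=0$. Since no other state leads to a decision state,
$L(\rho)=\Lambda$.

The only frontiers that can have more than one state are the sets
$\{x_i,y_i\}$. On these, the values differ by $z/\gamma-\Lambda\in[0,2\nu]$, so
the abstract value approximation is at most~$\nu$. The exit probabilities of
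$\rho^*$ and $\rho$ differ only at $y_i$. There, both policies enter $A_{1-i}$
immediately with probability~$c$. The only other exits are
$p_{\rho^*}(g_j,k\mid y_i)=w_k/m$. Hence the exit deficit is at most $\beta$, and
the abstract similarity is at most $\beta/m$.

\paragraph{Shaped returns}
Suppose the agent is at $y_i$ with $h$ steps left. Policy $\rho$ stays in
$A_0\cup A_1$, so $U_h^\rho(y_i)=\gamma^h$. For $2\le h\le H$, action \Go\ yields
\[
  Q_h=\sum_kw_k\max\{\gamma^k,\gamma^h\}+c\gamma\theta .
\]
Indeed, the branch through $u_{i,k}$ contributes the reward $\gamma^k$ if $k<h$,
and the terminal potential $\gamma^h$ otherwise. The branch through the corridor
times out at $v_{h-1}$, where $\Phi=0$. We claim that $Q_H<\xi$.

\emph{Case $z\le\xi$.} Here $\theta=0$ and $K\ge H\ge4$, so $\delta\le1/2$ by
\eqref{eq:budget}. Also, $\max\{\gamma^k,\xi\}\le\xi+\gamma^k-z$ for $k\le K$.
Using $z\ge\gamma\Lambda$ and $\Lambda<2\gamma\xi$,
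\[
  Q_H\le\delta\xi+\Lambda-z\le\frac\xi2+(1-\gamma)\Lambda
  <\frac\xi2+2\gamma(1-\gamma)\xi\le\xi .
\]

\emph{Case $z>\xi$.} Here $\sigma=1$ and $\gamma^k>\xi$ for $k\le K$. By
\eqref{eq:budget} and \eqref{eq:gate},
\[
  Q_H=\Lambda-c(1-\theta)\xi=\Lambda-\xi\,\frac{c(\gamma-z)}{\gamma-\xi}.
\]
From $1-\gamma^k\le k(1-\gamma)$, together with \eqref{eq:budget} and
\eqref{eq:range}, we obtain
\[
  c(1-z)=1-\Lambda-\sum_kw_k(1-\gamma^k)\ge\gamma-\Lambda>0 .
\]
Thus $c>0$ and $c(\gamma-z)=c(1-z)-c(1-\gamma)\ge2\gamma-1-\Lambda$.
Moreover, $c(\gamma-z)>0$, since $z\le\Lambda<\gamma$. Therefore,
\[
  Q_H<\Lambda-\xi\,\frac{c(\gamma-z)}{1-\xi}
  \le\Lambda-\xi\,\frac{2\gamma-1-\Lambda}{1-\xi}
  =\frac{\Lambda-\xi(2\gamma-1)}{1-\xi}\le\xi ,
\]
where the last step is \eqref{eq:range}. This proves the claim. It follows that
\begin{equation}
  Q_h\le Q_H+(\gamma^h-\xi)<\gamma^h\qquad\text{for } 2\le h\le H .
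  \label{eq:strict}
\end{equation}

A policy that chooses \Go\ at $y_i$ has $U_H(y_i)=Q_H<\xi$. One that chooses
\Lp\ at $y_i$ and \Go\ at $y_{1-i}$ has
$U_H(y_i)=\delta\xi+\gamma cQ_{H-1}\le\xi$. From all other states, the return
does not depend on the policy. Hence the biased optima are exactly the policies
that choose \Lp\ at both decision states. This proves \eqref{eq:lower}.

\paragraph{Single goal and history-dependent policies}
Add a new absorbing state $g$, in its own block, and make it the only goal. Let
each $g_j$ move to $g$. In the abstract MDP, $A_0$ and $A_1$ now lead to $g$,
and all other states remain fixed, so the potential is unchanged. All rewards
are delayed by one step. Hence the values in $A_0$, $A_1$ and $C$ are multiplied
by $\gamma$, the bounds on the three parameters still hold, and
$L(\rho)=\gamma\Lambda$.

With $2\le h\le H$ steps left, \Go\ now yields at most $Q_h<\gamma^h$. With one
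step left, it yields at most $\gamma$, because no reward can be collected. By
backward induction, the largest value of $U_h(y_i)$ over all history-dependent
randomized policies is $\gamma^h$, and $\rho$ attains it. The inequality for
$h=H$ is strict, so every biased optimum still chooses \Lp\ at both decision
states.
\end{proof}

The first of these two environments also attains \eqref{eq:crossings} whenever
$\gamma c\ge1/2$. There, $\eta=\sum_kw_k\gamma^k$ and $N(x_i)\le1$, so
$N(y_i)=\gamma c/(1-\gamma c)$. Since $z<\gamma$, we have
$z=\gamma(\Lambda+2\nu)$, and the identity in \eqref{eq:budget} becomes
$\Lambda=\eta+N(y_i)(\eta+2\nu)$.

\subsection{Proposition~\ref{prop:diagonal} -- homogeneous blocks}

\begin{proof}
Fix $s\notin\G$ and $i=\phi(s)$. In this proof, $j$ ranges over $i$ and its
neighbours. Let $u_j=\I(j\in\bar\G)+\gamma\sup_{E_{ij}}V^*\in[0,1]$, with
$u_i=0$ if $E_{ii}$ is empty. Let $a_j$ and $b_j$ be the probabilities that the
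next state is in $j$, under $\rho^*$ and $\rho$ respectively. Then
$V^*(s)\le\sum_ja_ju_j$, and the optimal action value satisfies
$Q^*(s,\rho(s))\ge\sum_jb_ju_j-2\gamma\nu$. Both distributions sum to one, and
$|a_j-b_j|\le\epsilon$ for $j\ne i$, by abstract similarity with $k=0$. So
\[
  V^*(s)-Q^*(s,\rho(s))\le\sum_{j\ne i}(a_j-b_j)(u_j-u_i)+2\gamma\nu
  \le d\epsilon+2\gamma\nu .
\]
Since $Q^*(s,\rho(s))-V^\rho(s)\le\gamma L(\rho)$, we conclude that
$L(\rho)\le d\epsilon+2\gamma\nu+\gamma L(\rho)$.
\end{proof}

\end{document}
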